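\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}

\begin{document}

\title{A Short Proof of Yang's Approximation Theorem\\ for Large Markovian Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yang showed that a Markov equilibrium of a finite-horizon nonatomic game is an approximate equilibrium of all large finite versions of the game, against one-period deviations and on average over states. His hypotheses are independent shocks, bounded payoffs, and uniform continuity conditions on the payoffs and, in probability, on the transitions and equilibrium plans. We give a short, self-contained proof under the same hypotheses, for both of the state averages he considers. Each player is coupled with a twin in the nonatomic game, and the deviator's twin copies the deviator's action after rounding it into a countable set. One forward induction then suffices. Neither continuity of value functions nor a tightness argument is needed. The proof also yields Yang's discounted stationary version of the theorem.
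\end{abstract}

\section{Introduction}\label{introduction}

In a stochastic game in the sense of Shapley \cite{S53}, today's actions shape tomorrow's states. When many players each carry a state of their own, as competing firms carry inventories, exact equilibria are hard to describe. A common remedy is to solve the nonatomic game (NG), whose population moves deterministically, and to recommend its equilibrium to the finitely many real players.

The main theorem of Yang \cite[Theorem 2]{Y} justifies this remedy for bounded payoffs and a finite horizon, under the continuity conditions on the model and the equilibrium recalled in Section~\ref{results}. It says that the average gain from a one-period deviation vanishes as the number of players grows, uniformly over all measurable deviations. States may be averaged under the NG's distribution or under the correlated distribution that the finite game itself produces. No space has to be compact, and both payoffs and transitions may depend on the joint distribution of the other players' states and actions.

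We prove this theorem in three steps.
\begin{enumerate}
\item Give every player a twin who receives the same shocks but faces the NG's environment. One induction shows that players stay close to their twins.
\item Observe that any fixed action is unprofitable in the NG at almost every state. A single null set therefore serves for countably many actions.
\item Let the deviator's twin copy the deviator's action, rounded into a countable dense set. The twin gains nothing by the second step, so the deviator gains little by the first.
\end{enumerate}
The coupling in the first step is classical. Our contribution is to see that, with the rounded copy, it proves the whole theorem. The rounding removes the need to study the regularity of value functions, and it treats the two averages at once.

Section~\ref{literature} reviews earlier work. Sections~\ref{setup} to~\ref{finites} set up the games, Section~\ref{results} states the results, and Section~\ref{stationary} covers the stationary case. Section~\ref{discussion} compares the proofs and Section~\ref{conclusion} concludes. Appendices~\ref{app-a} and~\ref{app-b} contain the complete proof of the main theorem.

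\section{Literature Survey}\label{literature}

One-period NGs go back to Schmeidler \cite{S73} and Mas-Colell \cite{M84}, and sequential ones with individual states to Jovanovic and Rosenthal \cite{JR88}. The model and both theorems below are due to Yang \cite{Y}, whose companion paper \cite{Y15} treats discrete states and actions. We know of no proof of the main theorem under its stated hypotheses other than the one in \cite{Y}.

Related theorems hold under different hypotheses. Saldi, Ba\c{s}ar, and Raginsky \cite{SBR18} obtained approximate Markov--Nash equilibria with compact action spaces and interaction through states. Their transition kernels are continuous in the population distribution in a total-variation-type norm, which Yang's need not be. Guo and Lauri\`ere \cite[Appendix A.2]{GL26} give a short proof for finite spaces and transitions that ignore the population, so that the conforming players are independent. Djete and Touzi \cite{DT26} obtain stronger modes of approximation for one-period and continuous-time models under Lipschitz conditions.

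Our method borrows from this literature. Driving interacting particles and independent copies by the same noise is the synchronous coupling presented by Sznitman \cite{S91}. It was applied to continuous-time games by Huang, Malham\'e, and Caines \cite{HMC06} and by Carmona and Delarue \cite{CD13}. Feeding a deviator's control into the limit dynamics is also familiar from such open-loop arguments. The closest precedent for our Proposition~\ref{coupling} is Motte and Pham \cite[Proposition 2.1 and Theorem 2.1]{MP22}. They run the same kind of induction for cooperative agents with compact spaces and open-loop controls, assuming transitions that are almost surely continuous or Lipschitz in the mean. Our Proposition~\ref{ae} is an elementary form of the almost-everywhere optimality principle of dynamic programming; compare \cite[Theorem 3.6]{SBR18}.

\section{Model Primitives}\label{setup}

We write $d$ for the metric of any space and give products the maximum metric. For a separable metric space $Z$, the set $\cP(Z)$ of Borel probability measures carries the Prohorov metric
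\[
\rho(\mu,\nu)=\inf\{\eta>0:\ \mu(A)\le\nu(A^\eta)+\eta\ \text{ for all Borel }A\},
\]
where $A^\eta=\{z:d(z,A)<\eta\}$. We write $\mu(f)=\int f\,d\mu$, and $\varepsilon(z)$ for the point mass at $z$.

The periods are $t=1,\dots,\bar t$. States lie in $S$, actions in $X$, pre-action shocks in $G$, and post-action shocks in $I$. All four are separable metric spaces, and $S$, $G$, $I$ are complete. The two kinds of shock have laws $\gamma$ and $\iota$, and all shocks are independent. Put $Z=S\times X$. A player with state-action pair $z=(s,a)$, facing the environment $\mu\in\cP(Z)$ in period $t$, earns $\psi_t(z,\mu)$ and moves to $\theta_t(z,\mu,i)$ on receiving the shock $i$. The maps
\[
\psi_t:Z\times\cP(Z)\to\mathbb{R},\qquad \theta_t:Z\times\cP(Z)\times I\to S
\]
are Borel, and $\psi_t$ is bounded. (Joint measurability is implicit in the integrals of \cite{Y} and is no restriction; see Section~\ref{discussion}.)

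A \emph{plan} is a Borel map $S\times G\to X$. A \emph{profile} $x=(x_1,\dots,x_{\bar t})$ prescribes one plan for each period, common to all players.

\section{The Nonatomic Game}\label{games}

Fix a profile $x$ and an initial distribution $\sigma_1\in\cP(S)$. They determine the course of the NG $\Gamma(\sigma_1)$: if $(s,g,i)$ has law $\sigma_t\times\gamma\times\iota$, then
\begin{equation}\label{flow}
\mu_t=\text{law of }(s,x_t(s,g)),\qquad
\sigma_{t+1}=\text{law of }\theta_t(s,x_t(s,g),\mu_t,i).
\end{equation}
Starting from $V_{\bar t+1}=0$, define the bounded Borel functions
\begin{equation}\label{QV}
Q_t(z)=\psi_t(z,\mu_t)+\int_I V_{t+1}(\theta_t(z,\mu_t,i))\,\iota(di),\qquad
V_t(s)=\int_G Q_t(s,x_t(s,g))\,\gamma(dg).
\end{equation}
Thus $Q_t(s,a)$ is the expected payoff from period $t$ on for a single player who takes action $a$ in state $s$ and follows $x$ afterwards. The profile $x$ is a \emph{Markov equilibrium} of $\Gamma(\sigma_1)$ if, for every $t$ and every plan $y$,
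\begin{equation}\label{equilibrium}
\int_S\int_G Q_t(s,y(s,g))\,\gamma(dg)\,\sigma_t(ds)\le\sigma_t(V_t).
\end{equation}
The inner integral is Yang's $v_t(s,\sigma_t,x_{[t\bar t]},y)$, so this is his definition.

\section{Finite-player Games}\label{finites}

Let $n\ge2$, and fix periods $r\le t$. Play starts in period $r$, from states $s_{r1},\dots,s_{rn}$ drawn from $\sigma_r$ independently of each other and of the shocks $g_{\tau m}$, $i_{\tau m}$. In the \emph{conforming play}, for $\tau\ge r$ and $m=1,\dots,n$,
\begin{equation}\label{real}
\begin{gathered}
a_{\tau m}=x_\tau(s_{\tau m},g_{\tau m}),\qquad z_{\tau m}=(s_{\tau m},a_{\tau m}),\\
\nu_{\tau m}=\frac1{n-1}\sum_{k\ne m}\varepsilon(z_{\tau k}),\qquad
s_{\tau+1,m}=\theta_\tau(z_{\tau m},\nu_{\tau m},i_{\tau m}).
\end{gathered}
\end{equation}
The \emph{deviating play} with plan $y$ obeys the same equations, except that $a_{t1}=y(s_{t1},g_{t1})$. By symmetry, player 1 is the only deviator we need to consider. His expected payoff from period $t$ on is
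\begin{equation}\label{J}
J_n^{r,t}(y)=\E\sum_{\tau=t}^{\bar t}\psi_\tau(z_{\tau1},\nu_{\tau1}).
\end{equation}
In the conforming play he earns $J_n^{r,t}(x_t)$.

Yang's recursion for the finite game moves the other players in period $t$ as if player 1 had conformed. This replaces $z_{t1}$ by $(s_{t1},x_t(s_{t1},g_{t1}))$ inside $\nu_{tm}$ for $m\ge2$. We allow either convention, and the proof is the same for both. Under his, $J_n^{r,t}(y)$ is the expectation of his value function $v_{nt}(s_{t1},\varepsilon(s_{t,-1}),x_{[t\bar t]},y)$ over the period-$t$ state vector. For $r=t$ that vector has law $\sigma_t^{\,n}$. For $r=1$ it has the law generated by the finite game from initial states sampled from $\sigma_1$. These are the two averages in his theorem.

\section{Main Convergence Results}\label{results}

\subsection{Convergence of Environments}\label{environments}

A plan $x_t$ is \emph{probabilistically continuous} if for every $\eta>0$ there is $\delta>0$ such that
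\begin{equation}\label{pc}
\gamma\{g:\ d(x_t(s,g),x_t(s',g))\ge\eta\}<\eta\qquad\text{whenever }d(s,s')<\delta.
\end{equation}
Yang's conditions on transitions are as follows. For every $t$, $\mu\in\cP(Z)$, and $\eta>0$, there is $\delta>0$ such that, for all $z,z'\in Z$ and $\nu\in\cP(Z)$:
\begin{itemize}
\item[(S1)] $\iota\{i:\ d(\theta_t(z,\mu,i),\theta_t(z',\mu,i))\ge\eta\}<\eta$ whenever $d(z,z')<\delta$;
\item[(S2)] $\iota\{i:\ d(\theta_t(z,\mu,i),\theta_t(z,\nu,i))\ge\eta\}<\eta$ whenever $\rho(\mu,\nu)<\delta$.
\end{itemize}

We now define the twins. Twin $m$ starts at $\bar s_{rm}=s_{rm}$ and uses the shocks of player $m$:
\begin{equation}\label{twin}
\bar a_{\tau m}=x_\tau(\bar s_{\tau m},g_{\tau m}),\qquad
\bar z_{\tau m}=(\bar s_{\tau m},\bar a_{\tau m}),\qquad
\bar s_{\tau+1,m}=\theta_\tau(\bar z_{\tau m},\mu_\tau,i_{\tau m}).
\end{equation}
There is one exception. Fix a dense sequence $b_1,b_2,\dots$ in $X$. In a deviating play,
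\begin{equation}\label{round}
\bar a_{t1}=\text{the first $b_j$ with }d(b_j,a_{t1})<1/n,
\end{equation}
which is a Borel function of $a_{t1}$. Apart from this action, each twin uses only his own starting state and shocks. Comparing (\ref{twin}) with (\ref{flow}), we get in every play that
\begin{equation}\label{laws}
\bar z_{\tau2},\dots,\bar z_{\tau n}\text{ are independent with law }\mu_\tau,
\qquad\text{and}\qquad \bar s_{t1}\text{ has law }\sigma_t.
\end{equation}

For random elements $U,U'$ that depend on $n$, on the player, and on the play, write
\[
U\approx U'\qquad\text{if}\qquad
\lim_{n\to\infty}\ \sup\ \PP\big(d(U,U')\ge\eta\big)=0\quad\text{for every }\eta>0.
\]
The supremum runs over all players and all plays, conforming or deviating, with $r$ and $t$ fixed. For environments the distance is $\rho$.

\begin{proposition}\label{coupling}
Suppose (S1) and (S2) hold and every plan of $x$ is probabilistically continuous. Then $z_{\tau m}\approx\bar z_{\tau m}$ and $\nu_{\tau m}\approx\mu_\tau$ for every $\tau=r,\dots,\bar t$.
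\end{proposition}

\subsection{Convergence of Equilibria}\label{equilibria}

Yang's conditions on payoffs have the same form. For every $t$, $\mu\in\cP(Z)$, and $\eta>0$, there is $\delta>0$ such that, for all $z,z'\in Z$ and $\nu\in\cP(Z)$:
\begin{itemize}
\item[(F1)] $|\psi_t(z,\mu)-\psi_t(z',\mu)|<\eta$ whenever $d(z,z')<\delta$;
\item[(F2)] $|\psi_t(z,\mu)-\psi_t(z,\nu)|<\eta$ whenever $\rho(\mu,\nu)<\delta$.
\end{itemize}
The equilibrium property enters only through the next observation, which needs no continuity.

\begin{proposition}\label{ae}
Suppose (\ref{equilibrium}) holds in period $t$ for every plan $y$. Then for each $b\in X$ we have $Q_t(s,b)\le V_t(s)$ for $\sigma_t$-almost every $s$.
\end{proposition}

\begin{theorem}[Yang {\cite[Theorem 2]{Y}}]\label{main}
In the model of Section~\ref{setup}, suppose (S1), (S2), (F1), and (F2) hold. Let $x$ be a Markov equilibrium of $\Gamma(\sigma_1)$ whose plans are probabilistically continuous. For every $\epsilon>0$ there is $n_0$ such that
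\[
J_n^{r,t}(x_t)\ \ge\ J_n^{r,t}(y)-\epsilon
\]
for all $n\ge n_0$, all $1\le r\le t\le\bar t$, and all plans $y$.
\end{theorem}

The cases $r=t$ and $r=1$ are the first and second assertions of Yang's theorem. The deviation $y$ is only required to be measurable, and $n_0$ does not depend on it.

\section{A Stationary Situation}\label{stationary}

Now let $\bar t=\infty$, $\theta_t=\theta$, and $\psi_t=\alpha^{t-1}\psi$, with $\psi$ bounded and $0\le\alpha<1$. Let all players use one plan $x^*$ in every period, and define $Q_1$ and $V_1$ as the corresponding expected infinite sums. Call $(x^*,\sigma^*)$ a \emph{stationary equilibrium} if $\sigma_1=\sigma^*$ gives $\sigma_2=\sigma^*$ in (\ref{flow}), and (\ref{equilibrium}) holds at $t=1$ for every plan $y$.

\begin{theorem}[Yang {\cite[Theorem 3]{Y}}]\label{main-s}
Suppose $\theta$ and $\psi$ satisfy (S1), (S2), (F1), and (F2). Let $(x^*,\sigma^*)$ be a stationary equilibrium with $x^*$ probabilistically continuous, and sample the initial states from $\sigma^*$. For every $\epsilon>0$ there is $n_0$ such that $J_n^{1,1}(x^*)\ge J_n^{1,1}(y)-\epsilon$ for all $n\ge n_0$ and all plans $y$.
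\end{theorem}

\section{Discussion}\label{discussion}

\paragraph{What has been removed.}
The proof in \cite{Y} passes through four lemmas, three propositions, and a theorem on environments. It uses a forward induction for the environments and two backward inductions, for the continuity and the convergence of value functions. It also imports the law of large numbers for empirical measures and a criterion for convergence on product spaces that rests on Prohorov's theorem. The proof here has one induction and never uses the finite game's value recursion. Its tools are Fubini's theorem, Markov's inequality, and the variance of an average. Unlike the qualitative coupling argument of \cite{MP22}, it needs no pathwise modulus of continuity, because it estimates probabilities for one player at a time.

\paragraph{Why the twin copies the action.}
The twin cannot simply use the plan $y$, since a measurable plan may act very differently at nearby states. For example, take $S=X=G=[0,1]$, $\gamma$ uniform, and $x_1(s,g)=g$, and let $\theta_1$ be the mean action under $\mu$. Then $\bar s_{21}=1/2$, while for $r=1$ we have $s_{21}\ne1/2$ almost surely for every $n$. So $y$ can agree with $x_2$ at the only state the NG visits and be arbitrary at the states the finite game visits. Copying the action avoids this difficulty. Rounding it deals with the dependence on $b$ of the null set in Proposition~\ref{ae}.

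\paragraph{Informed deviators.}
The proof uses only that $a_{t1}$ is a Borel function of the starting states, the shocks before period $t$, and the pre-action shocks of period $t$. Theorem~\ref{main} therefore also holds for a one-period deviator who sees the entire history and everyone's current state.

\paragraph{Measurability.}
Yang lists only separate measurability conditions on $\psi_t$ and $\theta_t$. Our convention loses nothing. By (F1) and (F2), $\psi_t$ is continuous. By (S1) and (S2), $\theta_t(p,\cdot)$ is continuous in $\iota$-probability as a function of $p=(z,\mu)$. By separability there are countably valued Borel maps $p\mapsto p_k$ with $\iota\{i:d(\theta_t(p_k,i),\theta_t(p,i))>2^{-k}\}\le2^{-k}$. Take $\lim_k\theta_t(p_k,i)$ where it exists, and a fixed state elsewhere. This map is jointly Borel because $S$ is complete. By the Borel--Cantelli lemma it equals $\theta_t(p,\cdot)$ almost surely for every $p$, so it satisfies the same hypotheses and gives the same transition laws. Completeness is used nowhere else.

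\section{Concluding Remarks}\label{conclusion}

Yang's theorem follows from a synchronous coupling once the deviator's twin is made to copy a rounded action. Like the original, the result assumes that a probabilistically continuous equilibrium is given, concerns one-period deviations, and provides no rate of convergence. A rate would call for quantitative versions of the continuity conditions and of Lemma~\ref{tests} below.

\bigskip
\noindent{\bf\Large Appendices}
\appendix
\numberwithin{equation}{section}

\section{Technical Developments in Section~\ref{environments}}\label{app-a}

We use one standard fact about the weak topology (compare \cite[Section II.6]{P67}), and include its proof.

\begin{lemma}\label{tests}
For $\mu\in\cP(Z)$ and $\eta>0$, there is a finite set $F$ of Lipschitz functions $Z\to[0,1]$ such that $\rho(\mu,\nu)\le3\eta$ whenever $|\nu(f)-\mu(f)|\le\eta$ for all $f\in F$.
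\end{lemma}

\begin{proof}
By separability, choose a finite set $D$ with $\mu(D^\eta)\ge1-\eta$. Let $F$ consist of the functions $f_C=(1-d(\cdot,C^\eta)/\eta)^+$ for $C\subseteq D$, with $f_\emptyset=0$. Given a Borel set $A$, take $C=D\cap A^\eta$. Then $f_C$ equals $1$ on $A\cap D^\eta$ and vanishes outside $A^{3\eta}$, so
\[
\mu(A)\le\mu(f_C)+\eta\le\nu(f_C)+2\eta\le\nu(A^{3\eta})+2\eta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{coupling}]
To prove $U\approx U'$, it is enough to show for every $\eta>0$ that $\limsup_n\sup\PP(d(U,U')\ge\eta)\le\eta$, because this probability can only grow as $\eta$ shrinks.

We have $s_{rm}=\bar s_{rm}$. Assuming $s_{\tau m}\approx\bar s_{\tau m}$, we prove the two claims for period $\tau$ and then $s_{\tau+1,m}\approx\bar s_{\tau+1,m}$.

\smallskip
\emph{Actions.} Given $\eta$, take $\delta$ from (\ref{pc}) for $x_\tau$. The shock $g_{\tau m}$ is independent of $(s_{\tau m},\bar s_{\tau m})$. Conditioning on this pair gives
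\[
\PP\big(d(a_{\tau m},\bar a_{\tau m})\ge\eta\big)\le\PP\big(d(s_{\tau m},\bar s_{\tau m})\ge\delta\big)+\eta
\]
for every action but the deviating one. That one is within $1/n$ of the twin's by (\ref{round}). Hence $z_{\tau m}\approx\bar z_{\tau m}$.

\smallskip
\emph{Environments.} Let $f:Z\to[0,1]$ be Lipschitz. Pass from $\nu_{\tau m}(f)$ to $\nu_{\tau1}(f)$, then to $\frac1{n-1}\sum_{k\ge2}f(\bar z_{\tau k})$, and then to $\mu_\tau(f)$. The first move changes at most one atom, and the last has mean square at most $1/(n-1)$ by (\ref{laws}). Therefore
\[
\E\,|\nu_{\tau m}(f)-\mu_\tau(f)|\le\frac1{n-1}+\max_{k\ge2}\E\,|f(z_{\tau k})-f(\bar z_{\tau k})|+\frac1{\sqrt{n-1}}.
\]
The right side tends to zero uniformly over plays, since $f$ is bounded and Lipschitz and $z_{\tau k}\approx\bar z_{\tau k}$. With $F$ from Lemma~\ref{tests} for $\mu_\tau$ and $\eta$, Markov's inequality gives
\[
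\PP\big(\rho(\mu_\tau,\nu_{\tau m})>3\eta\big)\le\frac1\eta\sum_{f\in F}\E\,|\nu_{\tau m}(f)-\mu_\tau(f)|.
\]
Hence $\nu_{\tau m}\approx\mu_\tau$.

\smallskip
\emph{Next states.} Given $\eta$, take $\delta$ from (S1) and (S2) for $\theta_\tau$ at $\mu_\tau$. The shock $i_{\tau m}$ is independent of $(z_{\tau m},\bar z_{\tau m},\nu_{\tau m})$. Condition on this triple, and compare both next states with $\theta_\tau(z_{\tau m},\mu_\tau,i_{\tau m})$, using (S2) for the player and (S1) for the twin. This gives
\[
\PP\big(d(s_{\tau+1,m},\bar s_{\tau+1,m})\ge2\eta\big)
\le\PP\big(\rho(\mu_\tau,\nu_{\tau m})\ge\delta\big)+\PP\big(d(z_{\tau m},\bar z_{\tau m})\ge\delta\big)+2\eta.
\]
Hence $s_{\tau+1,m}\approx\bar s_{\tau+1,m}$.
\end{proof}

\section{Technical Developments in Section~\ref{equilibria}}\label{app-b}

\begin{proof}[Proof of Proposition~\ref{ae}]
Let $y(s,g)=b$ if $Q_t(s,b)>V_t(s)$, and $y(s,g)=x_t(s,g)$ otherwise. This is a plan, and for it (\ref{equilibrium}) reads $\int_S\big(Q_t(s,b)-V_t(s)\big)^+\sigma_t(ds)\le0$.
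\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
There are finitely many pairs $(r,t)$, so fix one. Given $\tau\ge t$ and $\eta>0$, take $\delta$ from (F1) and (F2) for $\psi_\tau$ at $\mu_\tau$. Then
\[
|\psi_\tau(z_{\tau1},\nu_{\tau1})-\psi_\tau(\bar z_{\tau1},\mu_\tau)|<2\eta
\]
unless $\rho(\mu_\tau,\nu_{\tau1})\ge\delta$ or $d(z_{\tau1},\bar z_{\tau1})\ge\delta$. By Proposition~\ref{coupling}, these events have probabilities tending to zero uniformly over plays. As payoffs are bounded,
\begin{equation}\label{payoff}
\E\sum_{\tau=t}^{\bar t}\psi_\tau(z_{\tau1},\nu_{\tau1})
=\E\sum_{\tau=t}^{\bar t}\psi_\tau(\bar z_{\tau1},\mu_\tau)+o(1)
=\E\,Q_t(\bar s_{t1},\bar a_{t1})+o(1),
\end{equation}
with $o(1)$ uniform over plays. The second equality is the definition of $Q_t$: after period $t$ the twin follows $x$, and his remaining shocks $i_{t1},g_{t+1,1},i_{t+1,1},\dots$ are independent of $(\bar s_{t1},\bar a_{t1})$.

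In the conforming play, $\bar a_{t1}=x_t(\bar s_{t1},g_{t1})$ and $(\bar s_{t1},g_{t1})$ has law $\sigma_t\times\gamma$. So (\ref{payoff}) and (\ref{QV}) give
\[
J_n^{r,t}(x_t)=\sigma_t(V_t)+o(1).
\]

In a deviating play, $\bar s_{t1}$ still has law $\sigma_t$. By Proposition~\ref{ae}, almost surely $Q_t(\bar s_{t1},b_j)\le V_t(\bar s_{t1})$ for all $j$ at once. Since $\bar a_{t1}$ is one of the $b_j$, (\ref{payoff}) gives
\[
\sup_y J_n^{r,t}(y)\le\sigma_t(V_t)+o(1).
\]
The last two displays prove the theorem.
\end{proof}

\section{Technical Developments in Section~\ref{stationary}}\label{app-c}

\begin{proof}[Proof of Theorem~\ref{main-s}]
Take $r=t=1$. The proofs of Propositions~\ref{coupling} and~\ref{ae} do not use the finiteness of the horizon. Periods after $T$ contribute at most $\alpha^T\sup|\psi|/(1-\alpha)$ in absolute value to each sum in (\ref{payoff}), for every $n$ and every play. Letting first $n$ and then $T$ tend to infinity shows that (\ref{payoff}) still holds uniformly over plays. The rest of the proof of Theorem~\ref{main} applies unchanged.
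\end{proof}

\end{document}
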